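# A Short Correctness Proof for the Ground-Based Algorithm of Weakly Complete Semantics

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper we give a short proof of the main theorem of Dondio and Longo on *weakly complete* semantics: on every finite argumentation framework, their ground-based algorithm, with variables local to each recursive call, returns exactly the weakly complete labellings. The proof uses a restatement of the definition, one loop invariant and one extremal choice. It needs no analysis of where inconsistencies arise and no reordering of propagation steps. The same ingredients give their other two theorems and their polynomial-time test for credulous acceptance. In the last part of the paper we show that, after one standard test is added, the algorithm lists each labelling once and with polynomial delay.

## 1. Introduction

An abstract argumentation framework [1] is a directed graph of arguments and attacks. A labelling [2] marks each argument as accepted (`in`), rejected (`out`) or undecided (`undec`). Under *complete* semantics, an undecided attacker prevents acceptance. The *weakly complete* semantics of Dondio and Longo [3] removes this restriction, so that an argument may be accepted whenever none of its attackers is.

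For finite frameworks, the three theorems of [3] state that:

- every weakly complete labelling extends the grounded labelling (Theorem 4.1);
- one run of a propagation procedure, `in-out-fw`, decides the credulous acceptance of an argument that the grounded labelling leaves undecided (Theorem 4.2);
- a recursive search built on this procedure, the *ground-based algorithm*, finds exactly the weakly complete labellings (Theorem 4.3).

We regard the last as the main theorem. We prove all three, under their original numbers, without using any result of [3]. There are two motivations for doing so.

*Motivation 1: One invariant is enough.*

The original proof builds a target labelling by propagating from all its accepted arguments at once, and then rearranges this run into a sequence of single runs. This calls for a chain of auxiliary results on the behaviour of `in-out-fw`. We never compare two runs. We fix the target labelling and observe that a run which starts inside its accepted set cannot leave that set.

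*Motivation 2: The search is pruned.*

The algorithm skips arguments that it has already tried. A proof must show that this loses no labelling, a point that the proof in [3] does not discuss. Here it is settled by following the first argument of the target that the search tries.

Section 2 recalls the background and Section 3 restates the definition of the semantics. Section 4 proves the three theorems. Section 5 compares the two proofs and removes repetitions from the search. Related works and conclusions follow in Sections 6 and 7.

## 2. Abstract argumentation semantics

**Definition 2.1.** *An argumentation framework is a pair $AF=\langle Ar,\mathcal R\rangle$ with $Ar$ finite and $\mathcal R\subseteq Ar\times Ar$. We read $(a,b)\in\mathcal R$ as "$a$ attacks $b$". Self-attacks are allowed.*

We fix such a framework and write $n=|Ar|$.

**Definition 2.2.** *For $E\subseteq Ar$, let $E^+$ be the set of arguments attacked by a member of $E$, and let $\mathcal F(E)$ be the set of arguments all of whose attackers lie in $E^+$. The set $E$ is conflict-free if $E\cap E^+=\emptyset$.*

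Both $E^+$ and $\mathcal F(E)$ are monotone in $E$.

**Definition 2.3.** *A labelling $\mathcal L$ partitions $Ar$ into sets $in(\mathcal L)$, $out(\mathcal L)$ and $undec(\mathcal L)$. It is complete if:*

1. *every attacker of an `in` argument is `out`;*
2. *every `out` argument has an `in` attacker;*
3. *every `undec` argument has an `undec` attacker and no `in` attacker.*

The only outside fact we use is the standard construction of the *grounded* labelling $\mathcal G$ [1, 2]. It is a complete labelling, and

$$in(\mathcal G)=\bigcup_{k\ge 0}\mathcal F^k(\emptyset).\tag{1}$$

The sets $\mathcal F^k(\emptyset)$ increase and stabilise within $n$ steps, so $\mathcal G$ is computable in polynomial time.

## 3. Weakly complete semantics

**Definition 3.1** (from [3]). *A labelling is weakly complete if it satisfies conditions 2 and 3 of Definition 2.3, together with:*

1′. *no attacker of an `in` argument is `in`.*

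*An argument is credulously accepted if it is `in` in some weakly complete labelling.*

Condition 1 implies condition 1′, so $\mathcal G$ is weakly complete. We now split the definition into a part that propagation preserves and a part that it checks before stopping.

**Definition 3.2.** *A labelling $\mathcal L$ is **coherent** if $out(\mathcal L)=in(\mathcal L)^+$. An argument is **pending** in $\mathcal L$ if it is `undec` and all its attackers are `out`.*

A coherent labelling is determined by its `in`-set.

**Proposition 3.1.** *A labelling $\mathcal W$ is weakly complete iff it is coherent and has no pending argument. In that case $T=in(\mathcal W)$ is conflict-free and $\mathcal F(T)\subseteq T$.*

*Proof.* Condition 2 says that $out(\mathcal W)\subseteq T^+$. Condition 1′ and the second half of condition 3 together say that $T^+\subseteq out(\mathcal W)$. Given these inclusions, the first half of condition 3 says that no argument is pending. This proves the equivalence.

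The set $T$ is conflict-free by 1′. If $a\in\mathcal F(T)$, then all attackers of $a$ are `out`. So $a$ is not `out`, by condition 2, and it is not `undec`, since it would be pending. Hence $a\in T$. $\square$

### 3.1 Examples of Weakly Complete Labellings

**Example 3.1.** Let $a$ and $b$ attack each other, and let both attack $c$. The conflict-free sets are $\emptyset,\{a\},\{b\},\{c\}$. None of the four corresponding coherent labellings has a pending argument, so all are weakly complete. The last is not complete, because it accepts $c$ while $a$ and $b$ are undecided.

**Example 3.2.** Let $s$ attack itself and $x_1,x_2,x_3$. In any coherent labelling $s$ is undecided, so nothing is pending. The `in`-sets of the weakly complete labellings are therefore the eight subsets of $\{x_1,x_2,x_3\}$.

## 4. Computing Weakly Complete Semantics

The procedure `in-out-fw` accepts an undecided argument, called the *ground*, and propagates the consequences. The theorems of [3] call it only with a single ground, so we state it for that case. It works on a copy of $\mathcal L$.

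**Algorithm 1** (`in-out-fw`, from [3]).

```
in-out-fw({g}, L)
1  Gr ← {g}
2  repeat
3      h ← any element of Gr
4      L(h) ← in
5      for each x attacked by h
6          if L(x) = in then return inconsistency else L(x) ← out
7      Gr ← the set of arguments pending in L
8  until Gr = ∅
9  return L
```

We call one pass through lines 3–7 a *round*. Each round accepts an undecided argument, and no argument becomes undecided. There are therefore at most $n$ rounds, and the procedure runs in polynomial time.

**Proposition 4.1.** *Let $\mathcal L$ be coherent and $g\in undec(\mathcal L)$. Consider any run of* `in-out-fw`$(\{g\},\mathcal L)$.

*(a) If it returns a labelling $\mathcal L'$, then $\mathcal L'$ is weakly complete and $in(\mathcal L)\cup\{g\}\subseteq in(\mathcal L')$.*

*(b) If $\mathcal W$ is weakly complete and $in(\mathcal L)\cup\{g\}\subseteq in(\mathcal W)$, then it returns a labelling $\mathcal L'$, and $in(\mathcal L')\subseteq in(\mathcal W)$.*

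*Proof.* A completed round adds $h$ to the `in`-set, adds $\{h\}^+$ to the `out`-set, and removes nothing from either. So the labelling stays coherent. The loop ends only when nothing is pending, and (a) follows from Proposition 3.1.

For (b), put $T=in(\mathcal W)$. Suppose that a round starts with an `in`-set $E\subseteq T$, as the first round does. Then $h\in T$, because either $h=g$, or $h$ is pending and so

$$h\in\mathcal F(E)\subseteq\mathcal F(T)\subseteq T.$$

Since $T$ is conflict-free, $h$ attacks no member of $E\cup\{h\}$. The round therefore completes, with `in`-set $E\cup\{h\}\subseteq T$. Induction on the rounds gives (b). $\square$

**Theorem 4.1.** *Every weakly complete labelling $\mathcal W$ satisfies $in(\mathcal G)\subseteq in(\mathcal W)$.*

*Proof.* Put $T=in(\mathcal W)$. If $\mathcal F^k(\emptyset)\subseteq T$, then $\mathcal F^{k+1}(\emptyset)\subseteq\mathcal F(T)\subseteq T$. The claim follows by induction and (1). $\square$

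**Theorem 4.2.** *An argument $a\in undec(\mathcal G)$ is credulously accepted iff* `in-out-fw`$(\{a\},\mathcal G)$ *does not return an inconsistency. For arbitrary arguments, credulous acceptance is decidable in polynomial time.*

*Proof.* $\leftarrow$ This is Proposition 4.1(a).

$\rightarrow$ A weakly complete labelling that accepts $a$ also accepts $in(\mathcal G)$, by Theorem 4.1. So Proposition 4.1(b) applies.

For the complexity claim, the arguments in $in(\mathcal G)$ are credulously accepted. Those in $out(\mathcal G)$ are `out` in every weakly complete labelling, by Theorem 4.1 and coherence. Any other argument needs one run of Algorithm 1. $\square$

We now turn to the ground-based algorithm. The set $V$ records the grounds already tried. Parameters are passed by value, so each recursive step has its own $V$, while the output set `Wl` is global. We omit a variable of [3] that logs the grounds and has no effect on the output.

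**Algorithm 2** (the ground-based algorithm, from [3]).

```
1  Wl ← {G};  compute(G, ∅);  return Wl      (G is the grounded labelling)

   function compute(L, V)
2      Candidates ← undec(L) \ V
3      for each g in Candidates, in any order
4          L' ← in-out-fw({g}, L)
5          V ← V ∪ {g}
6          if L' ≠ inconsistency then
7              Wl ← Wl ∪ {L'}
8              compute(L', V)
```

**Example 4.1.** In the framework of Example 3.2, name the arguments so that the first call tries $x_1,x_2,x_3$ in this order. The branch of $x_1$ finds the four `in`-sets containing $x_1$. The branch of $x_2$ finds $\{x_2\}$ and $\{x_2,x_3\}$, and the branch of $x_3$ finds $\{x_3\}$.

This example also shows that $V$ must be local. If all calls shared one $V$, the branch of $x_1$ would put $x_2$ and $x_3$ in it, and $\{x_2,x_3\}$ would be missed.

**Theorem 4.3.** *On every finite argumentation framework, Algorithm 2 terminates and returns exactly the weakly complete labellings, whatever choices are made in line 3 of either algorithm.*

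*Proof.* The output consists of the labellings on which `compute` is called.

$\rightarrow$ The first call is on $\mathcal G$, which is weakly complete. By Proposition 4.1(a), each nested call is on a weakly complete labelling whose `in`-set is strictly larger than that of its parent. Hence the algorithm terminates and outputs only weakly complete labellings.

$\leftarrow$ Let $\mathcal W$ be weakly complete and put $T=in(\mathcal W)$. Consider the calls `compute`$(\mathcal L,V)$ that satisfy, on entry,

$$V\cap T\;\subseteq\; in(\mathcal L)\;\subseteq\; T.\tag{2}$$

The first call is one of them, by Theorem 4.1. Choose one with $|in(\mathcal L)|$ largest, and suppose that $in(\mathcal L)\ne T$.

An argument of $T\setminus in(\mathcal L)$ is not in $V$, by (2). It is not `out` in $\mathcal L$, because $out(\mathcal L)=in(\mathcal L)^+\subseteq T^+$ and $T$ is conflict-free. So it is a candidate, and we may let $g$ be the **first** member of $T$ that the loop tries. By Proposition 4.1, line 4 returns a labelling $\mathcal L'$ with

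$$in(\mathcal L)\cup\{g\}\subseteq in(\mathcal L')\subseteq T.$$

At line 8, the only member of $T$ that this loop has added to $V$ is $g$. The nested call therefore satisfies (2) with a larger `in`-set, a contradiction.

Hence $in(\mathcal L)=T$. Both labellings are coherent, so $\mathcal L=\mathcal W$. $\square$

## 5. Discussion and Properties

### 5.1 Comparison with the Original Proof

In [3], the three theorems are reached through six propositions, a corollary and an order-independence property that is argued informally. Three parts of that development are no longer needed.

- *Locating inconsistencies.* Proposition 4.4 of [3] follows the propagation to determine at which arguments a run can fail. We only use the fact that a run inside a conflict-free set does not fail.
- *Reordering runs.* Corollary 4.1 and Property 4.1 of [3] introduce a run with many grounds and replace it by successive runs. Our argument follows the order that the algorithm actually uses.
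- *Simulating the grounded labelling.* In [3], $\mathcal G$ is identified with the run that starts from the unattacked arguments. The inclusion $\mathcal F(T)\subseteq T$ gives Theorem 4.1 directly.

Order independence becomes a consequence. By Proposition 4.1, a successful run returns the weakly complete labelling with the least `in`-set containing $in(\mathcal L)\cup\{g\}$. This description does not depend on the choices made during the run.

### 5.2 Generating Each Labelling Once

Algorithm 2 can reach the same labelling many times. Take arguments $x_1,\dots,x_r,y_1,\dots,y_r$, where $y_i$ attacks itself and $x_i$, and $x_{i+1}$ attacks $y_i$ for $i<r$. No $y_i$ can be accepted, and accepting $x_{i+1}$ forces $x_i$. The weakly complete `in`-sets are the $r+1$ sets $\{x_1,\dots,x_k\}$ with $0\le k\le r$. If the $x_i$ are tried in increasing order, every increasing sequence of them produces a call, so there are $2^r$ calls.

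The canonicity test of Close-by-One [4] removes these repetitions.

**Proposition 5.1.** *Add to line 6 of Algorithm 2 the requirement*

$$V\cap in(\mathcal L')\subseteq in(\mathcal L)\cup\{g\},\tag{3}$$

*and print $\mathcal L$ on entry to each call. On every finite framework, the resulting algorithm prints exactly the weakly complete labellings, once each and with polynomial delay.*

*Proof.* The nested call constructed in the proof of Theorem 4.3 passes the test, since $V\cap in(\mathcal L')\subseteq V\cap T\subseteq in(\mathcal L)\cup\{g\}$. That proof therefore applies unchanged.

Now take two distinct calls. If one descends from the other, their `in`-sets have different sizes. Otherwise they lie in two branches of a common call, with grounds $g$ and $g'$, where $g$ is tried first. Every labelling in the branch of $g$ accepts $g$. The common call does not accept $g$, and throughout the branch of $g'$ the argument $g$ belongs to $V$ and is never the ground. By (3), no labelling in that branch accepts $g$. So the two calls print different labellings.

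Finally, each call runs Algorithm 1 at most $n$ times outside its nested calls, and at most $n+1$ calls are active at once. After any output, at most $n(n+1)$ runs therefore take place before the next output or termination. $\square$

## 6. Related Works

The closest work is that of Dondio and Longo [3], to whom the semantics, both algorithms and Theorems 4.1–4.3 are due. They also observe that propagated labels are forced, and our Proposition 4.1 corresponds to their Propositions 4.3 and 4.6. Our contribution is to obtain both facts directly from the loop and to derive the main theorem from invariant (2). We know of no other proof of Theorem 4.3.

Andrews, San Mauro and Spoerl [5] compare weakly complete semantics with other weak semantics. They prove, for instance, that in a finite framework every weakly admissible set lies in a weakly complete extension. Their proofs examine whether a set can be so extended by completing it in a grounded fashion and looking for a conflict, which is close in spirit to Theorem 4.2. We also recall a description of weakly complete extensions through reducts in the work of Blümel and Thimm [6]. We claim no novelty for Proposition 3.1, which only unfolds the definition.

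The techniques are classical. Proposition 4.1 is the usual least-model argument for forward chaining on Horn clauses [7], applied to a loop like the standard one for the grounded labelling [8]. Branching on the first missing element of a target set, and test (3), come from the enumeration of closed sets, in particular from Kuznetsov's Close-by-One algorithm [4].

## 7. Conclusions and Future Works

For finite frameworks, the correctness of the ground-based algorithm rests on two observations. Propagation that starts inside the accepted set of a weakly complete labelling stays inside it, and the first missing member of that set is never pruned. The first observation also gives the polynomial-time test for credulous acceptance. With one added test, the search has no repetitions and polynomial delay.

Our results concern the family of all weakly complete labellings. We have not addressed the efficient enumeration of the *weakly preferred* and *ub-preferred* labellings of [3], which is a natural next question.
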